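# DECOMPOSITION METHODS FOR BLOCKWISE DIRECTIONAL STATIONARITY WITH NONSEPARABLE MAXIMA AND NO DISTINGUISHED BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies feasible multiblock programs with closed convex private constraints and $\ell$ coupling equations, all linear. The objective is a $C^1$ function plus a continuous multiconvex function minus a sum of $K$ pointwise maxima, each of $J$ functions of class $C^1$. Pang and Tao computed blockwise directional stationary solutions by decomposition when the maxima are separable and a distinguished smooth block can absorb the coupling equations. They left the nonseparable case open. We give a nested-loop method, built on single-block convex programs and small linear programs, that needs neither hypothesis and no constraint qualification. Every accumulation point of its outer iterates is a blockwise directional stationary solution. If each block occurs in at most $\Delta$ maxima, the method works from a fixed list of at most $1+tJ^t\ln(KJ)$ of the $J^K$ combinations of pieces, where $t=\min\{K,\Delta(\ell+1)\}$. Given a feasible start, a bounded level set, and locally Lipschitz gradients, a stationarity residual of order $\eta$ is reached after $O((\ell+1)^2\eta^{-2}\log^2(1/\eta))$ sweeps over the blocks per member of the list. We characterize the fixed lists that certify stationarity. Under the Exponential Time Hypothesis, no deterministic algorithm can reduce the exponent of $J$ to $o(\ell)$.

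**Key words.** nonconvex optimization, directional stationary points, block decomposition, multiconvex functions, covering arrays, complexity

**AMS subject classifications.** 90C26, 90C60, 68W20

## 1. Introduction

The coordination of block subproblems through multipliers goes back at least to Dantzig and Wolfe [6]. Its most popular form today is the alternating direction method of multipliers (ADMM). For nonconvex programs, many convergence proofs of the ADMM rely on a distinguished block that is smooth and rich enough to control the multiplier. This paper dispenses with that block for a class of objectives having both convex and concave kinks.

The problem, with feasible set $\widehat{\mathbf X}$, is

$$
\begin{aligned}
\text{minimize}\quad&\theta(x)\triangleq\varphi(x)+H(x)-\sum_{k=1}^K\max_{1\le j\le J}g_{kj}(x)\\
\text{subject to}\quad&Ax\triangleq\sum_{i=1}^NA^ix^i=b\in\mathbb R^\ell,\qquad x\in\mathbf X\triangleq\prod_{i=1}^NX^i .
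\end{aligned}\tag{1}
$$

The following basic setting is in force throughout:

- each $X^i\subseteq\mathbb R^{n_i}$ is closed and convex, and $\widehat{\mathbf X}\neq\emptyset$;
- $\varphi$ and the pieces $g_{kj}$ are continuously differentiable on an open set containing $\mathbf X$;
- $H$ is continuous on $\mathbf X$ and multiconvex, that is, convex in each block when the others are fixed.

Maxima of different lengths are accommodated by repeating a piece.

Pang and Tao [21, Theorem 4.3] prove that the accumulation points of a Bregman ADMM are blockwise directional stationary solutions of (1). They assume that the pieces are convex, that the $k$th maximum depends only on $x^k$, that the last block occurs in no maximum, and that $\nabla\varphi$ and $\nabla_{x^N}H$ are Lipschitz. Their assumption (A2) further requires $A^N$ to map the lineality space of $X^N$ onto $\mathbb R^\ell$. Continuity of $H$ is used tacitly in their passage to the limit. Their concluding section asks for a method that handles nonseparable maxima together with coupling constraints. It names (A2) as the obstacle and suggests that nested loops may be needed.

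Later work addresses the two difficulties separately. The distinguished block has been removed for smooth objectives on boxes [27], and for smooth plus separable convex objectives under a Slater condition [12, 15, 16]. These results allow neither the subtracted maxima nor a nonsmooth coupled $H$.

Nonseparable maxima are treated in [20, 5, 14, 13] through subproblems in all the variables. For a sum of maxima, the deterministic versions of these methods go through the nearly active combinations of pieces, of which there may be $J^K$. The extension to sums in [19] likewise calls for a search over active combinations. The randomized methods of [8, 9] make one trial per iteration and attain directional stationarity asymptotically. Of these, [9] covers general Lipschitz, directionally differentiable objectives, but requires feasible iterates. Beck and Hallak [3] test finitely many directions instead of pieces, for smooth minus convex objectives on polyhedra. To our knowledge, none of these works gives for (1) a bound on the effort that is polynomial in $K$, even for fixed $\ell$ and separable maxima.

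Our contributions are as follows. A *sweep* means the solution of one convex program in each of the $N$ blocks, and $\Delta$ is the largest number of maxima in which one block occurs.

1. Theorem 4.3 obtains the conclusion of [21, Theorem 4.3] for the outer iterates of a new decomposition method, in the basic setting alone. This answers the question above.
2. The method works from a list of at most $1+tJ^t\ln(KJ)$ combinations, where $t=\min\{K,\Delta(\ell+1)\}$. For fixed $J$, $\Delta$, and $\ell$, this is logarithmic in $K$. For the convergence statement, $\ell$ may be replaced by a number $r\le\ell$ that measures the failure of (A2). Under the hypotheses of [21], $r=0$ and $J$ combinations suffice.
3. Given a feasible start, a bounded level set, and local Lipschitz conditions, Theorem 4.4 bounds the total number of sweeps. Theorem 5.1 gives a randomized version under the same assumptions.
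4. Proposition 6.1 shows that the condition on the list is necessary as well as sufficient for certifying stationarity on all problems with $\ell$ equations. Theorem 6.2 shows that, under the Exponential Time Hypothesis, every deterministic algorithm needs time $J^{\Omega(\ell)}$.

The main idea is that a nonstationary point has a descent direction that moves at most $\ell+1$ blocks. Along it, only the maxima containing those blocks matter. It therefore suffices to examine a list that displays every choice of pieces on every small set of maxima.

Several ingredients are borrowed. Sparse descent directions under linear constraints were used by Tseng and Yun [25], following Rockafellar's conformal realization. Lists of the required kind are covering arrays, or universal sets [11, 17], and our use of them is in the spirit of color-coding [2]. The $\varepsilon$-active sets come from [20], and they were combined with penalties in [14]. Damped parallel block steps appear in [7].

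We do not claim convergence of the whole sequence. Unlike the method of [21], ours has nested loops. Example 1 shows that their iteration need not converge without (A2).

## 2. Preliminaries

Write $[J]=\{1,\dots,J\}$. For $\varepsilon\ge0$, let

$$
\mathcal M_{\varepsilon,k}(x)\triangleq\Big\{j\ \Big|\ g_{kj}(x)\ge\max_{j'}g_{kj'}(x)-\varepsilon\Big\},\qquad
\mathcal M_\varepsilon(x)\triangleq\prod_{k=1}^K\mathcal M_{\varepsilon,k}(x).
$$

For a tuple $\mathbf j\in[J]^K$, put $f_{\mathbf j}\triangleq\varphi-\sum_kg_{kj_k}$ and $\theta_{\mathbf j}\triangleq f_{\mathbf j}+H$. Then $\theta\le\theta_{\mathbf j}$, and $\theta_{\mathbf j}(x)\le\theta(x)+K\varepsilon$ whenever $\mathbf j\in\mathcal M_\varepsilon(x)$. We also use

$$
R(x)\triangleq\|Ax-b\|_1,\qquad Y(x)\triangleq\{y\in\mathbf X\mid\|y-x\|_\infty\le1\}.
$$

The set $Y(x)$ is a product of compact convex sets, one for each block.

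### 2.1. Directional derivative-based stationarity

As in [21], a point $\bar x\in\widehat{\mathbf X}$ is a *blockwise directional stationary solution*, or simply *stationary*, if

$$
\nabla f_{\mathbf j}(\bar x)^T(y-\bar x)+\sum_{i=1}^NH(\bullet,\bar x^{-i})'(\bar x^i;y^i-\bar x^i)\ge0
\qquad\forall\,y\in\widehat{\mathbf X},\ \mathbf j\in\mathcal M_0(\bar x).\tag{2}
$$

If $H$ is a $C^1$ function plus a block-separable convex function, this is ordinary directional stationarity. Define the separable convex model

$$
m_{\mathbf j}(y;x)\triangleq\sum_{i=1}^Nm^i_{\mathbf j}(y^i;x),\qquad
m^i_{\mathbf j}(y^i;x)\triangleq\nabla_{x^i}f_{\mathbf j}(x)^T(y^i-x^i)+H(y^i,x^{-i})-H(x).\tag{3}
$$

It is continuous in $(y,x)$, and $m^i_{\mathbf j}(x^i;x)=0$. By convexity, (2) is equivalent to

$$
m_{\mathbf j}(y;\bar x)\ge0\qquad\forall\,y\in\widehat{\mathbf X},\ \mathbf j\in\mathcal M_0(\bar x).\tag{4}
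$$

This suggests the residual

$$
\chi_\varepsilon(x)\triangleq\max\{-m_{\mathbf j}(y;x)\mid\mathbf j\in\mathcal M_\varepsilon(x),\ y\in Y(x),\ R(y)\le R(x)\},\tag{5}
$$

which involves *all* $\varepsilon$-active tuples. A feasible $x$ is stationary exactly when $\chi_0(x)=0$. We call $x\in\mathbf X$ *$(C,\eta)$-stationary* if

$$
R(x)\le C\eta\qquad\text{and}\qquad\chi_\varepsilon(x)\le C(\eta+\sqrt\varepsilon)\quad\forall\,\varepsilon\in[0,1].\tag{6}
$$

A limit $\bar x$ of $(C,\eta_\nu)$-stationary points with $\eta_\nu\to0$ is stationary. Indeed, $\bar x$ is feasible. Take $\mathbf j\in\mathcal M_0(\bar x)$, $y\in\widehat{\mathbf X}$ with $\|y-\bar x\|_\infty<1$, and $\varepsilon\in(0,1]$. The pair $(\mathbf j,y)$ is eventually admissible in (5), so $m_{\mathbf j}(y;\bar x)\ge-C\sqrt\varepsilon$. Letting $\varepsilon\downarrow0$ and using convexity gives (4).

The next lemma shows that the model predicts the effect of a short simultaneous move of all blocks, although $H$ is neither smooth nor jointly convex.

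**Lemma 2.1.** *For every compact $Q\subseteq\mathbf X$ there is a function $\omega:(0,1]\to[0,\infty)$, with $\omega(\tau)\to0$ as $\tau\downarrow0$, such that*

$$
\theta_{\mathbf j}(x+\tau(y-x))\le\theta_{\mathbf j}(x)+\tau\,m_{\mathbf j}(y;x)+\tau\,\omega(\tau)\tag{7}
$$

*for all $x\in Q$, $y\in Y(x)$, $\tau\in(0,1]$, and $\mathbf j\in[J]^K$. Suppose in addition that $\nabla\varphi$ is Lipschitz on bounded subsets of $\mathbf X$, and that each $g_{kj}$ is convex or has a gradient with this property. Then one may take $\omega(\tau)=\Lambda\tau$ for a constant $\Lambda$.*

*Proof.* Let $V$ be the oscillation of $H$ on the compact set $Q^+=\bigcup_{x\in Q}Y(x)$. Put $d=y-x$. For $S\subseteq[N]$, let $d_S$ keep the blocks of $d$ in $S$ and be zero elsewhere, and let $h_S=H(x+d_S)-H(x)$. Then $|h_S|\le V$. Applying convexity to one block after another gives

$$
H(x+\tau d)-H(x)\le\sum_{S\subseteq[N]}\tau^{|S|}(1-\tau)^{N-|S|}h_S .
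$$

The sets with $|S|\ge2$ have total weight at most $\binom N2\tau^2$. The weight of a singleton differs from $\tau$ by at most $(N-1)\tau^2$. The right side is therefore at most $\tau\sum_ih_{\{i\}}+2N^2V\tau^2$.

By the mean value theorem and the uniform continuity of the gradients on $Q^+$,

$$
f_{\mathbf j}(x+\tau d)\le f_{\mathbf j}(x)+\tau\nabla f_{\mathbf j}(x)^Td+\tau\omega_0(\tau),
$$

where $\omega_0$ is independent of $x,y,\mathbf j$ and $\omega_0(\tau)\to0$. Take $\omega(\tau)=\omega_0(\tau)+2N^2V\tau$. A convex piece contributes nothing to $\omega_0$, by the gradient inequality. A function with Lipschitz gradient contributes a multiple of $\tau$. This proves the last claim. ∎

### 2.2. Sparse descent directions

Let $B_k\subseteq[N]$ be such that the pieces of the $k$th maximum depend only on the blocks in $B_k$. For $S\subseteq[N]$ and an integer $s\ge0$, define

$$
\mathcal K(S)\triangleq\{k\mid B_k\cap S\ne\emptyset\},\qquad t_s\triangleq\max_{|S|\le s+1}|\mathcal K(S)|.
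$$

Thus $\Delta=t_0$ and $t_s\le\min\{K,\Delta(s+1)\}$. If $w^i=x^i$ for every $i\in(\bigcup_kB_k)\setminus S$, then (3) gives

$$
m_{\mathbf j}(w;x)=m_{\mathbf j'}(w;x)\quad\text{whenever $\mathbf j$ and $\mathbf j'$ agree on }\mathcal K(S).\tag{8}
$$

Call block $i$ *free* if it lies in no $B_k$ and, for every $x\in\mathbf X$, the function $e\mapsto H(x^i+e,x^{-i})$ is differentiable on the lineality space of $X^i$. Let $L^i$ be that space for a free block and $\{0\}$ otherwise. Put $L=\prod_iL^i$ and

$$
r\triangleq\operatorname{rank}A-\dim(AL)\in\{0,\dots,\ell\}.
$$

No free block is required to exist. Under the hypotheses of [21], the last block is free and $A^NL^N=\mathbb R^\ell$, so $r=0$ and $t_r=1$.

**Proposition 2.2.**

(a) *Let $x\in\mathbf X$, $y\in Y(x)$, and $\mathbf j\in[J]^K$. There are a set $S$ with $|S|\le\ell+1$ and a point $w\in Y(x)$, with $w^i=x^i$ for $i\notin S$, such that*

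$$
A(w-x)=\tfrac1NA(y-x),\qquad m_{\mathbf j}(w;x)\le\tfrac1Nm_{\mathbf j}(y;x).
$$

(b) *Let $\bar x\in\widehat{\mathbf X}$ be nonstationary. There are $\mathbf j^*\in\mathcal M_0(\bar x)$, a set $S$ with $|S|\le r+1$, a point $w\in\widehat{\mathbf X}$ with $\|w-\bar x\|_\infty<1$, and $\gamma>0$ such that $m_{\mathbf j}(w;\bar x)=-\gamma$ for every $\mathbf j$ that agrees with $\mathbf j^*$ on $\mathcal K(S)$.*

*Proof.* (a) For $\lambda$ in the unit simplex of $\mathbb R^N$, let $d(\lambda)=(\lambda_i(y^i-x^i))_{i=1}^N$. Minimize $\sum_i\lambda_im^i_{\mathbf j}(y^i;x)$ over the simplex subject to $Ad(\lambda)=\frac1NA(y-x)$. The barycenter is feasible and has value $\frac1Nm_{\mathbf j}(y;x)$. This linear program has $\ell+1$ equations, so a basic optimal solution $\lambda$ has a support $S$ of size at most $\ell+1$. Take $w=x+d(\lambda)$. Convexity gives $m^i_{\mathbf j}(w^i;x)\le\lambda_im^i_{\mathbf j}(y^i;x)$, and (a) follows.

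(b) By (4), there are $\mathbf j^*\in\mathcal M_0(\bar x)$ and $y\in\widehat{\mathbf X}$ with $m(y)<0$, where $m=m_{\mathbf j^*}(\bullet;\bar x)$. Define $d(\lambda)$ as above with $x=\bar x$. The function $e\mapsto m(\bar x+e)$ is differentiable on $L$. Let $c$ be its gradient at $0$.

Let $\Pi$ be the orthogonal projector onto $AL$, and let $E:AL\to L$ be a linear map with $AEv=v$. Put $e(\lambda)=-E\Pi Ad(\lambda)$. Then

$$
A(d(\lambda)+e(\lambda))=(\mathrm{Id}-\Pi)Ad(\lambda),
$$

and $(\mathrm{Id}-\Pi)A$ has rank $r$. Minimize the linear function

$$
F(\lambda)=\sum_i\lambda_im^i(y^i)+c^Te(\lambda)
$$

over the simplex subject to $(\mathrm{Id}-\Pi)Ad(\lambda)=0$. At the barycenter, $Ad(\lambda)=0$ and $e(\lambda)=0$, so this point is feasible with value $m(y)/N<0$. A basic optimal solution $\lambda$ therefore has $F(\lambda)<0$ and a support $S$ of size at most $r+1$.

For $0<\sigma\le\frac12$, the point $w=\bar x+\sigma(d(\lambda)+e(\lambda))$ is the midpoint of $\bar x+2\sigma d(\lambda)\in\mathbf X$ and $\bar x+2\sigma e(\lambda)\in\mathbf X$. Hence $w\in\widehat{\mathbf X}$, and convexity yields $m(w)\le\sigma F(\lambda)+o(\sigma)$. Fix $\sigma$ so small that $\|w-\bar x\|_\infty<1$ and $\gamma=-m(w)>0$. Since $e(\lambda)$ vanishes on the blocks in $\bigcup_kB_k$, (8) completes the proof. ∎

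### 2.3. Complete lists of tuples

A nonempty list $\mathcal T\subseteq[J]^K$ is *$s$-complete* if, for every $S$ with $|S|\le s+1$ and every $\mathbf j\in[J]^K$, some member of $\mathcal T$ agrees with $\mathbf j$ on $\mathcal K(S)$. When $t_s\le1$, the $J$ constant tuples form such a list. In general, the classical construction of covering arrays applies.

**Lemma 2.3.** *If $\max\{1,t_s\}\le t\le K$, an $s$-complete list with at most $1+tJ^t\ln(KJ)$ members can be constructed in time $(KJ)^{O(t)}$.*

*Proof.* A *pattern* is a set of $t$ positions together with an index at each position. There are at most $(KJ)^t$ patterns, and a list displaying all of them is $s$-complete. A uniformly random tuple displays a given pattern with probability $J^{-t}$. Hence some tuple displays at least a fraction $J^{-t}$ of the patterns still missing. It is found by fixing its entries one at a time without decreasing the conditional expectation of that fraction. After $n$ such choices, at most $(KJ)^te^{-n/J^t}$ patterns are missing. This is less than one when $n>tJ^t\ln(KJ)$. ∎

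## 3. The decomposition method

Stage $\nu$ of the method decreases the merit function $P_\nu\triangleq\theta+2^\nu R$. A member $\mathbf a$ of the list is first adapted to the current point $u$. The tuple $\mathbf j[\mathbf a,\varepsilon,u]$ has $k$th entry $a_k$ if $a_k\in\mathcal M_{\varepsilon,k}(u)$, and the smallest element of $\mathcal M_{0,k}(u)$ otherwise. It always belongs to $\mathcal M_\varepsilon(u)$.

An $\varepsilon$-active tuple may overestimate $\theta(u)$ by $K\varepsilon$, partly through maxima that are irrelevant to the descent direction. We therefore pair the step size $\tau$ with the tolerance $\varepsilon=\tau^2$, and we try several values of $\tau$.

---

**Algorithm 1.** The deterministic decomposition method.

Let $x^0\in\mathbf X$ and a list $\mathcal T$ be given. For $\nu=1,2,\dots$, perform the following stage.

*Step 0.* Let $u$ be whichever of $x^0$ and $x^{\nu-1}$ has the smaller value of $P_\nu$.

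*Step 1.* For each $\mathbf a\in\mathcal T$ and $\tau\in\{1,2^{-1},\dots,2^{-\nu}\}$, put $\mathbf j=\mathbf j[\mathbf a,\tau^2,u]$. Compute by Algorithm 2 an approximate solution $y$ of

$$
\underset{y\in Y(u)}{\text{minimize}}\quad m_{\mathbf j}(y;u)+2^\nu R(y).\tag{9}
$$

The *trial point* of $(\mathbf a,\tau)$ is $v=u+\tau(y-u)$. It is *accepted* if $P_\nu(v)\le P_\nu(u)-4^{-\nu}$, and *rejected* otherwise.

*Step 2.* If there is an accepted trial point, replace $u$ by one such point and return to Step 1. Otherwise set $x^\nu=u$ and end the stage.

---

Each program (9) has its own multiplier, which ranges over $Z=[-2^\nu,2^\nu]^\ell$. The dual function

$$
q(z)\triangleq\min_{y\in Y(u)}\big[m_{\mathbf j}(y;u)+z^T(Ay-b)\big]
$$

is evaluated by one sweep, namely by the $N$ independent convex programs

$$
\underset{y^i\in X^i,\ \|y^i-u^i\|_\infty\le1}{\text{minimize}}\quad H(y^i,u^{-i})+\big[\nabla_{x^i}f_{\mathbf j}(u)+(A^i)^Tz\big]^Ty^i.\tag{10}
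$$

A solution $y$ supplies the supergradient $Ay-b$ of $q$ at $z$. Let $|A|$ be the sum of the absolute values of the entries of $A$.

---

**Algorithm 2.** Solution of (9) by sweeps.

If $\ell=0$, return the result of one sweep. Otherwise proceed as follows.

*Step 1.* Starting from the ball circumscribing $Z$, apply

$$
T=\Big\lceil2\ell^2\ln\big(2\sqrt\ell\,4^\nu(1+R(u)+|A|)\big)\Big\rceil
$$

steps of the ellipsoid method (bisection if $\ell=1$) to maximize $q$ on $Z$. Stop early at a zero supergradient. Let $z_p$ be the centers that lie in $Z$, and let $y_p$ be the corresponding solutions of (10).

*Step 2.* Return $y=\sum_p\lambda_py_p$, where $\lambda$ solves the linear program

$$
\underset{\lambda\ge0,\ \sum_p\lambda_p=1}{\text{minimize}}\quad\sum_p\lambda_pm_{\mathbf j}(y_p;u)+2^\nu\Big\|\sum_p\lambda_p(Ay_p-b)\Big\|_1 .\tag{11}
$$

---

### 3.1. Two examples

**Example 1.** With blocks $x_1\in\mathbb R$ and $(x_2,x_3)$, consider

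$$
\text{minimize}\quad 2x_3-\max(x_1,-x_1)\qquad\text{subject to}\quad x_1-x_2=0,\quad|x_2|\le x_3 .
$$

This problem has a Slater point and satisfies all hypotheses of [21] on the data except (A2). The objective is positively homogeneous and is positive at every nonzero feasible point. Hence the origin is the only stationary solution.

Suppose that the primal-dual sequence of [21, Algorithm 1] converged. The limit argument given there would show that the primal limit is the origin, and that the limiting multiplier $\bar z$ satisfies [21, (13)] for both pieces. For the first block, this requires both $\bar z=-1$ and $\bar z=1$. So that sequence never converges. Without (A2), different tuples may need different multipliers. ∎

**Example 2.** Consider a smooth loss with $K$ capped $\ell_1$ penalties

$$
\min(|x_k|,1)=|x_k|-\max(0,\,x_k-1,\,-x_k-1),
$$

bounds on the variables, and one budget equation. Here $J=3$, $\Delta=1$, and $\ell=1$, and (A2) fails because the blocks are bounded. For $K=10^6$, Lemma 2.3 gives a $1$-complete list of at most $269$ tuples. ∎

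### 3.2. Assumptions

Subsequential convergence needs nothing of the problem beyond the basic setting. Its only hypothesis concerns the list.

**(B1)** The list $\mathcal T$ is $r$-complete.

Every $\ell$-complete list satisfies (B1), so $r$ need not be known. The next two assumptions are used only for boundedness and for the results on the effort.

**(B2)** The point $x^0$ is feasible, and $Q_0\triangleq\{x\in\mathbf X\mid\theta(x)\le\theta(x^0)\}$ is bounded.

**(B3)** The gradient $\nabla\varphi$ is Lipschitz on bounded subsets of $\mathbf X$, and each $g_{kj}$ is convex or has a gradient with this property.

The hypotheses of [21] imply (B3). Under (B2), put $D\triangleq\theta(x^0)-\min_{\mathbf X}\theta$. Under (B2) and (B3), let $\Lambda$ be the constant of Lemma 2.1 for $Q_0$, and put

$$
C_0\triangleq\max\{D,\ 2N(K+2+\Lambda)\}.
$$

## 4. Convergence proof

We first bound the error of Algorithm 2. Its recovery of a primal point combines the master problem of [6] with the accuracy certificates of [18].

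**Lemma 4.1.** *Algorithm 2 returns a point of $Y(u)$ whose objective value in (9) is within $2^{-\nu}$ of the minimum.*

*Proof.* The case $\ell=0$ is clear. For $\ell\ge1$ we use the following form of [4, Theorem 2.4]. Suppose the values of a continuous concave function on the cube $Z$ lie in an interval of length $2B$. After $T\ge2\ell^2\ln\sqrt\ell$ ellipsoid steps, with any choice of supergradients, the best value at a center in $Z$ is within $2B\sqrt\ell\,e^{-T/(2\ell^2)}$ of the maximum.

Define

$$
\widehat q(z)=\min_p\big[m_{\mathbf j}(y_p;u)+z^T(Ay_p-b)\big].
$$

Then $\widehat q\ge q$ and $\widehat q(z_p)=q(z_p)$, and $Ay_p-b$ is a supergradient of $\widehat q$ at $z_p$. Thus Step 1 is also a run of the ellipsoid method for $\widehat q$. Since $\|Ay_p-b\|_1\le R(u)+|A|$, the values of $\widehat q$ on $Z$ lie within $B=2^\nu(R(u)+|A|)$ of $\widehat q(0)$. The choice of $T$ gives

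$$
\max_Z\widehat q\le\max_pq(z_p)+2^{-\nu}.
$$

By the minimax theorem, the left side is the optimal value of (11). By convexity, it is at least the value of (9) at the returned point. Finally, weak duality shows that each $q(z_p)$ is at most the minimum of (9). ∎

The next lemma turns a rejection into a lower bound on the model.

**Lemma 4.2.** *Let $Q$ and $\omega$ be as in Lemma 2.1. Suppose that in stage $\nu$, at a point $u\in Q$, the trial point of $(\mathbf a,\tau)$ is rejected. Then, with $\mathbf j=\mathbf j[\mathbf a,\tau^2,u]$,*

$$
m_{\mathbf j}(w;u)+2^\nu[R(w)-R(u)]\ge-(K+2)\tau-\omega(\tau)\qquad\forall\,w\in Y(u).\tag{12}
$$

*Proof.* Let $v=u+\tau(y-u)$ be the trial point. We have $\theta(v)\le\theta_{\mathbf j}(v)$ and $\theta_{\mathbf j}(u)\le\theta(u)+K\tau^2$. Using $\tau\ge2^{-\nu}$, inequality (7), and the convexity of $R$, we obtain

$$
-\tau^2\le-4^{-\nu}<P_\nu(v)-P_\nu(u)\le K\tau^2+\tau\omega(\tau)+\tau\big\{m_{\mathbf j}(y;u)+2^\nu[R(y)-R(u)]\big\}.
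$$

By Lemma 4.1, replacing $y$ by $w$ lowers the expression in braces by at most $2^{-\nu}\le\tau$. Division by $\tau$ gives (12). ∎

**Theorem 4.3.** *Apply Algorithm 1 to problem (1) from any $x^0\in\mathbf X$, with a list satisfying* (B1). *Then one of the following holds.*

(a) *Every stage ends, and every accumulation point of $\{x^\nu\}$ is feasible and satisfies the stationarity condition (2).*

(b) *Some stage does not end. Its points $u$ then have no accumulation point, and $\theta(u)\to-\infty$.*

*In particular,* (a) *holds if $\theta$ is bounded below on $\mathbf X$.*

*Proof.* If stage $\nu$ does not end, then $\theta(u)\le P_\nu(u)\to-\infty$. Since $\theta$ is continuous on the closed set $\mathbf X$, (b) follows.

Suppose that every stage ends, and let $\{x^\nu\}_{\nu\in\kappa}$ converge to $\bar x$. Take $\omega$ for the compact set $Q=\{\bar x\}\cup\{x^\nu\}_{\nu\in\kappa}$. At the end of stage $\nu$ all trial points are rejected. Hence, for $\nu\in\kappa$, (12) holds at $u=x^\nu$ for every pair $(\mathbf a,\tau)$ of that stage.

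We first prove feasibility. Fix $\widehat y\in\widehat{\mathbf X}$ and $\sigma\in(0,1]$ with $\sigma\|\widehat y-x\|_\infty\le1$ on $Q$. The point $w^\nu=x^\nu+\sigma(\widehat y-x^\nu)$ belongs to $Y(x^\nu)$, and $R(w^\nu)=(1-\sigma)R(x^\nu)$. Inequality (12) with $\tau=1$ gives

$$
2^\nu\sigma R(x^\nu)\le\max_{\mathbf j}m_{\mathbf j}(w^\nu;x^\nu)+K+2+\omega(1).
$$

The right side is bounded on $\kappa$, so $R(\bar x)=0$.

Now suppose that $\bar x$ is not stationary. Take $\mathbf j^*,S,w,\gamma$ from Proposition 2.2(b). By (B1), some $\mathbf a\in\mathcal T$ agrees with $\mathbf j^*$ on $\mathcal K(S)$. Fix a power $\tau$ of $\frac12$ such that

$$
(K+2)\tau+\omega(\tau)<\gamma .
$$

For all large $\nu\in\kappa$, we have $\tau\ge2^{-\nu}$, $w\in Y(x^\nu)$, and $\mathbf j^*\in\mathcal M_{\tau^2}(x^\nu)$. The last property shows that $\mathbf j[\mathbf a,\tau^2,x^\nu]$ agrees with $\mathbf j^*$ on $\mathcal K(S)$. After passing to a subsequence, this tuple is a constant $\mathbf j$. Since $R(w)=0$, (12) yields

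$$
m_{\mathbf j}(w;x^\nu)\ge-(K+2)\tau-\omega(\tau).
$$

The left side tends to $m_{\mathbf j}(w;\bar x)=-\gamma$, which contradicts the choice of $\tau$. ∎

The proof takes no limit of multipliers, so it also applies when (1) has none. We turn to boundedness and to the effort required.

**Theorem 4.4.** *Suppose that* (B2) *holds.*

(a) *Stage $\nu$ visits at most $1+4^\nu D$ points $u$. They all lie in $Q_0$ and satisfy $R(u)\le D2^{-\nu}$. In particular, $\{x^\nu\}$ is bounded. With an absolute constant $c_0$, the total number of sweeps used to compute $x^\nu$ is at most*

$$
c_0\,|\mathcal T|\,(\ell+1)^2(1+D)\,4^\nu\,\nu\,\big[\nu+\ln(2+\ell+D+|A|)\big].\tag{13}
$$

(b) *If in addition* (B3) *holds and $\mathcal T$ is $\ell$-complete, then $x^\nu$ is $(C_0,2^{-\nu})$-stationary for every $\nu\ge1$.*

*Proof.* (a) By Step 0 and the feasibility of $x^0$, every point $u$ of stage $\nu$ satisfies

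$$
\min_{\mathbf X}\theta\le\theta(u)\le\theta(u)+2^\nu R(u)\le\theta(x^0).
$$

Each move lowers $P_\nu$ by at least $4^{-\nu}$. This proves the assertions on the points $u$. At each point of stage $\mu$ there are $|\mathcal T|(\mu+1)$ calls of Algorithm 2. Each call takes one sweep if $\ell=0$, and otherwise at most $1+2\ell^2\ln(2\sqrt\ell\,4^\mu(1+D+|A|))$ sweeps. Summation over $\mu\le\nu$ gives (13).

(b) Put $u=x^\nu$ and fix $\varepsilon\in[0,1]$. Let $\tau$ be the smallest element of $\{1,\dots,2^{-\nu}\}$, the step sizes of the stage, with $\tau^2\ge\varepsilon$. Then $\tau\le2^{-\nu}+2\sqrt\varepsilon$.

Let $(\mathbf j,y)$ attain $\chi_\varepsilon(u)$, and take $S$ and $w$ from Proposition 2.2(a). Then

$$
R(w)\le\big(1-\tfrac1N\big)R(u)+\tfrac1NR(y)\le R(u).
$$

Choose $\mathbf a\in\mathcal T$ that agrees with $\mathbf j$ on $\mathcal K(S)$. Since $\mathbf j\in\mathcal M_{\tau^2}(u)$, the tuple $\mathbf j'=\mathbf j[\mathbf a,\tau^2,u]$ also agrees with $\mathbf j$ there. The trial point of $(\mathbf a,\tau)$ is rejected, so (8) and (12) give

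$$
-\tfrac1N\chi_\varepsilon(u)\ge m_{\mathbf j}(w;u)=m_{\mathbf j'}(w;u)\ge-(K+2+\Lambda)\tau .
$$

Thus $\chi_\varepsilon(u)\le C_0(2^{-\nu}+\sqrt\varepsilon)$. Part (a) supplies the bound on $R(u)$. ∎

For $0<\eta\le\frac12$, take $\nu=\lceil\log_2(1/\eta)\rceil$ and the list of Lemma 2.3 with $t=\min\{K,\Delta(\ell+1)\}$. Under (B2) and (B3), a $(C_0,\eta)$-stationary point is then obtained in

$$
O\Big(\big[1+tJ^t\ln(KJ)\big](\ell+1)^2\,\eta^{-2}\log^2(1/\eta)\Big)
$$

sweeps, with the remaining dependence on the data shown in (13). For fixed $\ell$ and $\Delta$, even a $(1,\eta)$-stationarity bound on $R$ and $\chi_0$ costs a number of sweeps polynomial in $N$, $K$, $J$, $D$, $\Lambda$, $\ln(2+|A|)$, and $1/\eta$, since it suffices to replace $\eta$ by $\eta/C_0$.

## 5. Randomized choice of subproblems

As in [20, 21], tuples may be drawn one at a time. A prescribed tuple is drawn with probability only $J^{-K}$. The proof of Theorem 4.4 shows, however, that a draw need only be correct in $t_\ell$ positions. Ties are broken by fixed rules.

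---

**Algorithm 3.** The randomized decomposition method.

Fix $\alpha\in(0,1)$ and $t\ge t_\ell$. Proceed as in Algorithm 1, with the following change. At the $p$th point $u$ of stage $\nu$, draw tuples $\mathbf a$ independently and uniformly from $[J]^K$, forming the $\nu+1$ trial points of each. Move as soon as a trial point is accepted. End the stage with $x^\nu=u$ if none is accepted in

$$
n_{\nu,p}\triangleq\Big\lceil J^t\ln\frac{\nu(\nu+1)\,p(p+1)}{\alpha}\Big\rceil
$$

draws.

---

**Theorem 5.1.** *Suppose that* (B2) *and* (B3) *hold. With probability at least $1-\alpha$, every iterate $x^\nu$, $\nu\ge1$, of Algorithm 3 is $(C_0,2^{-\nu})$-stationary. With probability one, every accumulation point is stationary. The bound (13) holds with $|\mathcal T|$ replaced by $O\big(J^t[\nu+\ln((2+D)/\alpha)]\big)$.*

*Proof.* The proof of Theorem 4.4(a) does not depend on how the tuples are chosen. It gives $p\le1+4^\nu D$ and hence the count of sweeps.

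Condition on the history up to the $p$th point $u$ of stage $\nu$, and suppose that $u$ is not $(C_0,2^{-\nu})$-stationary. Since $R(u)\le D2^{-\nu}$, the second inequality of (6) fails for some $\varepsilon$. Form $\tau$, $\mathbf j$, and $S$ at $u$ as in the proof of Theorem 4.4(b). If a drawn tuple $\mathbf a$ agrees with $\mathbf j$ on $\mathcal K(S)$, the trial point of $(\mathbf a,\tau)$ must be accepted, for otherwise that proof would establish the failed inequality. Each draw therefore succeeds with probability at least $J^{-t}$. The stage ends at $u$ with probability at most

$$
e^{-n_{\nu,p}/J^t}\le\frac{\alpha}{\nu(\nu+1)\,p(p+1)}.
$$

These bounds sum to $\alpha$ over $\nu,p\ge1$, which proves the first claim. By the Borel–Cantelli lemma, almost surely all but finitely many $x^\nu$ are $(C_0,2^{-\nu})$-stationary. The observation following (6) proves the second claim. ∎

## 6. Lower bounds on the effort

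We first show that completeness is the exact requirement on a list chosen without knowledge of the functions and constraints.

**Proposition 6.1.** *Fix $N,K,J,\ell$, the sets $B_k$, and a nonempty list $\mathcal T$. The following statements are equivalent.*

(a) *The list $\mathcal T$ is $\ell$-complete.*

(b) *In every problem (1) with this structure, a feasible $\bar x$ is stationary whenever it minimizes $m_{\mathbf j[\mathbf a,0,\bar x]}(\bullet;\bar x)$ on $\widehat{\mathbf X}$ for all $\mathbf a\in\mathcal T$.*

*In particular,* (b) *implies $|\mathcal T|\ge J^{t_\ell}$.*

*Proof.* Since $r\le\ell$, Proposition 2.2(b) shows that (a) implies (b).

Conversely, suppose that $|S|\le\ell+1$ and no member of $\mathcal T$ agrees with some $\mathbf j^*$ on $\mathcal K(S)$. Then $\mathcal K(S)\ne\emptyset$. Let $X^i=[0,1]$ for $i\in S$ and $X^i=\{0\}$ otherwise. Use $|S|-1$ coupling equations to make the variables in $S$ equal, and let the other equations be trivial. For each $k\in\mathcal K(S)$, choose $i_k\in B_k\cap S$ and put $g_{kj_k^*}(x)=x^{i_k}$. Let $H$ and all other pieces vanish. Put $\varphi(x)=(|\mathcal K(S)|-\frac12)x^{i_0}$ for some $i_0\in S$.

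All tuples are active at the origin, so $\mathbf j[\mathbf a,0,0]=\mathbf a$. Along the feasible segment, $m_{\mathbf a}(\bullet;0)$ has slope at least $\frac12$ for every $\mathbf a\in\mathcal T$, whereas $m_{\mathbf j^*}(\bullet;0)$ has slope $-\frac12$. Thus (b) fails.

Finally, an $\ell$-complete list displays all $J^{t_\ell}$ choices on a largest set $\mathcal K(S)$. ∎

Lemma 2.3 with $t=t_\ell$ is therefore optimal up to the factor $1+t\ln(KJ)$.

We next allow arbitrary deterministic algorithms. Call an instance of (1) *elementary* if it has the following properties:

- $H=0$, $b=0$, $K\le N\le\ell$, and $B_k=\{k\}$;
- the $X^i$ are unit cubes of dimension at most $J$, and $\theta\ge-1$ on $\mathbf X$;
- $\varphi$ and the pieces are linear, and all coefficients, including those of $A$, are integers of absolute value at most $2J^2$.

For fixed $\ell$, Theorem 4.4 with $x^0=0$ gives a $(2\ell(\ell+2),J^{-5})$-stationary point of such an instance in $O(J^{\ell+11})$ sweeps.

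The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{\delta n})$. Hardness of *testing* stationarity of piecewise affine functions is studied in [24, 26]. The next result concerns *finding* a stationary point, with $\ell$ as the parameter. Its proof uses the grouping of variables of [22] and a homogeneity argument in the spirit of [1].

**Theorem 6.2.** *Assume the ETH. There is $c>0$ such that the following holds for every sufficiently large fixed $\ell$ and every fixed $C\ge1$. No deterministic algorithm with running time $O(J^{c\ell})$ returns, for every elementary instance, a point that is stationary or $(C,J^{-5})$-stationary.*

*Proof.* Consider formulas with $n$ variables and at most $n$ clauses of three literals each. The 1-in-3-SAT problem asks for an assignment that makes exactly one literal true in every clause. By the sparsification lemma [10] and the linear-size reduction from 3-SAT [23], the ETH gives a $\delta>0$ for which this problem cannot be decided in time $O(2^{\delta n})$.

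Let $K=\lfloor\ell/2\rfloor$, and add unused variables so that $K$ divides $n$. Put $J=2^{n/K}$ and $M=J^2$. Split the variables into $K$ groups of size $n/K$, and the clauses into $K$ groups of size at most $n/K$.

For the $j$th assignment of the $k$th group of variables, define $v_{kj}\in\{0,\dots,M\}^K$ as follows. Its $p$th entry has one base-4 digit for each clause of the $p$th group. That digit counts the literals of the clause made true by this partial assignment. Let $\bar v$ have all these digits equal to one. Each clause has three literals, so no carries occur in $\sum_kv_{kj_k}$. Hence the formula has the required assignment exactly when some tuple satisfies $\sum_kv_{kj_k}=\bar v$. Call such a tuple a *solution*.

With blocks $x^1,\dots,x^K\in[0,1]^J$ and $\xi\in[0,1]$, consider

$$
\begin{aligned}
\text{minimize}\quad&-\xi+\sum_{k=1}^K\Big(2M\,\mathbf 1^Tx^k-\max_j\,2Mx^k_j\Big)\\
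\text{subject to}\quad&\mathbf 1^Tx^k=\xi\quad(k\in[K]),\qquad\sum_{k,j}x^k_jv_{kj}=\xi\bar v .
\end{aligned}
$$

After adding a trivial equation if $\ell$ is odd, this is an elementary instance. We write $x$ for the whole vector, including $\xi$. Here $Y(x)=\mathbf X$ and $m_{\mathbf j}(y;x)=\theta_{\mathbf j}(y)-\theta_{\mathbf j}(x)$, where

$$
\theta_{\mathbf j}(x)=-\xi+2M\mu_{\mathbf j},\qquad\mu_{\mathbf j}=\sum_k\sum_{j\ne j_k}x_j^k .
$$

Let $e_k=\mathbf 1^Tx^k-\xi$ and $e=\sum_{k,j}x^k_jv_{kj}-\xi\bar v$ be the constraint residuals. Then

$$
\xi\Big(\bar v-\sum_kv_{kj_k}\Big)=\sum_ke_kv_{kj_k}-e+\sum_k\sum_{j\ne j_k}x_j^k(v_{kj}-v_{kj_k}).
$$

If $\mathbf j$ is not a solution, the integer vector in parentheses on the left is nonzero. Taking maximum norms gives $\xi\le MR(x)+M\mu_{\mathbf j}$, and therefore

$$
\theta_{\mathbf j}(x)\ge\xi-2MR(x).\tag{14}
$$

Let $x$ be the returned point. Put $\eta=0$ if it is stationary and $\eta=J^{-5}$ otherwise. Suppose that a solution $\mathbf j^*$ exists. We claim that, for large $J$, every $\mathbf j\in\mathcal M_0(x)$ is a solution.

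Assume that some $\mathbf j\in\mathcal M_0(x)$ is not. Comparison with the feasible point $0$ gives $\theta_{\mathbf j}(x)\le\chi_0(x)\le C\eta$. By (14), $\xi\le3MC\eta$. Every entry of every $x^k$ is then at most $\xi+R(x)\le4MC\eta$. Consequently all tuples are $\varepsilon$-active for

$$
\varepsilon=8M^2C\eta\le8C/J .
$$

Let $y^*$ have last block $1$, and let its $k$th block be the $j_k^*$th unit vector. It is feasible and $\theta_{\mathbf j^*}(y^*)=-1$. Since $\theta_{\mathbf j^*}(x)\ge-\xi$, we obtain

$$
1-\xi\le\chi_\varepsilon(x)\le C(\eta+\sqrt\varepsilon).
$$

For large $J$ this is impossible, which proves the claim.

The formula is thus decided by checking whether one active tuple at $x$ is a solution. Building the instance and making this check take time polynomial in $J$ and in the length of the output. Since $J^{c\ell}\le2^{3cn}$, the total time is $2^{O(c+1/K)n}$. For small $c$ and large $\ell$, this contradicts the choice of $\delta$. ∎

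## 7. Conclusions

Blockwise directional stationary solutions of (1) can be obtained as accumulation points of a decomposition method without separability of the maxima, a distinguished block, or a constraint qualification. The cost of dropping (A2) is combinatorial. It is governed by the number of maxima that $r+1$ blocks can meet, and the length of the list depends only logarithmically on the total number of maxima.

Three questions remain. One is whether a single-loop method attains the same generality. Another is whether the rate of Theorem 4.4 holds for $r$-complete lists when the free blocks are sufficiently smooth. The last is whether the Kurdyka–Łojasiewicz property yields convergence of the whole sequence.
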